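\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,fullpage}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}

\title{\bf Distillation from Checkpoints Performs\\ Full Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knowledge distillation trains a ``student'' model on the predictions of a
``teacher''. Safaryan, Peste and Alistarh showed that it reduces the noise of
SGD partially: with step size $\gamma$, the student reaches a neighborhood of
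the optimum whose size is the smaller of $\cO(\gamma)$ and a multiple of the
teacher's error. To remove this neighborhood they add full gradients to the
update. We show that distillation can remove it without them, provided that the
teacher is redrawn at every step from the checkpoints of the previous round.
For strongly quasi-convex and Polyak--\L{}ojasiewicz losses under expected
smoothness, each round shrinks the neighborhood by a factor $\cO(\gamma)$.
After a warm-up and $T$ steps of constant size, the excess loss is at most
$(1+\cO(\sqrt\gamma))\,\sigma_*^2/(2\mu T)$, where $\sigma_*^2$ is the noise at
the optimum and $\mu$ is the curvature. No algorithm can improve the rate or the
leading constant. We also prove that the same number of rounds with frozen
teachers is exponentially less effective. Finally, for smooth non-linear
networks trained with the exact distillation gradient near a set of minimizers,
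one round reduces the neighborhood from $\cO(\gamma)$ to $\cO(\gamma^2)$.
\end{abstract}

\section{Introduction}

In Knowledge Distillation (KD)~\cite{hinton}, a \emph{student} model is fitted
to a mixture of the true labels and the outputs of a \emph{teacher}. The
technique helps even when the two models have the same architecture, and it is
often repeated, with each student teaching the next~\cite{ban}.

Safaryan, Peste and Alistarh~\cite{spa} explained part of this effect through
optimization. For linear models, stochastic gradient descent (SGD) with teacher
$\theta$ and distillation weight $\lambda$ takes the form
\begin{equation}\label{eq:kd}
x^{t+1}=x^t-\gamma\bigl(\nabla f_\xi(x^t)-\lambda\nabla f_\xi(\theta)\bigr).
\end{equation}
Their main theorem states that, for a strongly quasi-convex loss and a weight
$\lambda$ that depends on the unknown minimizer $x^*$,
\begin{equation}\label{eq:old}
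\E\|x^t-x^*\|^2\le(1-\gamma\mu)^t\|x^0-x^*\|^2
+\frac{2\sigma_*^2}{\mu}\min\bigl(\gamma,\cO(f(\theta)-f^*)\bigr).
\end{equation}
A parallel bound holds under the Polyak--\L{}ojasiewicz (PL) condition. If the
teacher was itself trained by SGD with step size $\gamma$, its error is in
general of order $\gamma$, and \eqref{eq:old} gives no gain in order. They
attribute the remaining error to the bias $\lambda\nabla f(\theta)$ and cancel
it with a full gradient. We ask whether the update \eqref{eq:kd} can remove this
error on its own, starting from nothing better than SGD.

\subsection{Contributions}
We show that it can. The change we make is in the choice of teacher: at each
step, $\theta$ is a fresh uniformly random iterate of the previous round. Our
main result (Theorem~\ref{thm:main}) replaces the neighborhood in
\eqref{eq:old} by a term that vanishes at the minimax rate, with a constant that
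tends to the optimal one as $\gamma$ decreases. The method uses one sample per
step, a constant step size, and $\lambda=1$.

In the strongly quasi-convex case, the assumptions and the range of step sizes
are those of~\cite{spa}. In the PL case we halve the largest step size, and if
there are several minimizers we add a shift that needs no gradient evaluations.
We complement the theorem with lower bounds (Section~\ref{sec:lower}). We also
analyze the exact distillation gradient of non-linear networks, a case left
open in~\cite{spa} (Section~\ref{sec:deep}).

\subsection{Results Overview}
Let the teacher be drawn from a distribution $\Theta$. Two quantities control
the student: the \emph{bias} and the \emph{spread} of $\Theta$,
\[
g(\Theta)=\E_{\theta\sim\Theta}\nabla f(\theta),\qquad
\Delta(\Theta)=\E_{\theta\sim\Theta}f(\theta)-f^*.
\]
With $\lambda=1$, the student's limiting error is at most about
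$\|g\|^2/(2\mu)+\cO(\gamma)\Delta$. For a single teacher the first term is at
least $\Delta$, so the bound shows no progress. For the iterates of a long SGD
run, the spread is $\cO(\gamma)$ but the bias is nearly zero. Our key
observation is that distillation \emph{passes this small bias on}: the student's
own iterates have almost the same bias as the teacher and a much smaller spread.
After $m$ rounds the excess loss is therefore
\[
\cO(\gamma)^{m+1}+\bigl(1+\cO(\sqrt\gamma)\bigr)\frac{\sigma_*^2}{2\mu T}.
\]
Logarithmically many rounds make the first term negligible. Together they take
only an $\cO(\sqrt\gamma)$ fraction of the $T$ steps.

\section{Related Work}

The closest work is~\cite{spa}, whose model and assumptions we adopt. Dao et
al.~\cite{dao} gave bias--variance bounds for SGD with a given teacher. More
recently, Morad et al.~\cite{morad} proved that the neighborhood vanishes when
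the teacher outputs the Bayes class probabilities and the student can represent
them. With zero-mean noise on these probabilities, their bound has a
neighborhood of order $\gamma$. Xie et al.~\cite{xie} proved that distillation
lowers the asymptotic covariance of averaged SGD in generalized linear models
when the teacher exactly minimizes its own risk. These results take a good
teacher as given, whereas our bounds include the cost of training it. Pareek et
al.~\cite{pareek} studied a different benefit of repeated self-distillation,
namely its effect on the risk of exactly solved ridge regression.

Teachers built from a training trajectory are well known in
practice~\cite{bdk,laine}. We build on an idea of Babichev and
Bach~\cite{babichev}: the gradient has mean zero under the stationary law of
constant-step SGD, which makes it natural to average predictions. Their
averaged predictor is consistent for universal kernels, but keeps a
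$\gamma$-dependent error in finite dimension, and they do not distill it.
Averaging the weights~\cite{pj} does not remove the neighborhood either. It
leaves a bias of order $\gamma$ in smooth problems~\cite{ddb}, and the bias can
be of order $\sqrt\gamma$ when the mean update is not
differentiable~\cite{zhang}.

Outside distillation, sharp statistical rates are attained by purpose-built
relatives of SVRG~\cite{svrg}, such as streaming SVRG~\cite{frostig} and
ROOT-SGD~\cite{root,root2}; see~\cite{jiang} for recent instance-optimal
results. These analyses assume convexity and regularity of the stochastic
gradients between pairs of points. Under PL and bounded variance alone, the
optimal noise term is of order $L\sigma^2/(\mu^2T)$~\cite{fatkhullin,masiha}.
The factor $L/\mu$ can be removed using large batches and mean-square Lipschitz
gradients~\cite{fatkhullin}. We obtain the sharp constant without convexity or
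second derivatives, and with stochastic gradients compared only to those at
$x^*$. We know of no earlier result of this kind for any method.

\section{Knowledge Distillation}

\subsection{Background}
For an input $a$ and parameters $x\in\R^d$, let $\psi_a(x)\in\R^K$ be the
logits, $J_a(x)\in\R^{d\times K}$ their transposed Jacobian, and
$p_a(x)=\mathrm{softmax}(\psi_a(x))$. A sample $\xi=(a,b)$ has its label $b$ in
the probability simplex, and $f_\xi(x)$ is the cross-entropy of $p_a(x)$ with
target $b$. Self-distillation replaces the target by
$(1-\lambda)b+\lambda p_a(\theta)$.

\subsection{Distillation Gradient}
The gradient of the distillation loss in $x$ is
\begin{equation}\label{eq:exact}
J_a(x)\bigl[(p_a(x)-b)-\lambda(p_a(\theta)-b)\bigr].
\end{equation}
If the logits are linear in $x$, this equals
$\nabla f_\xi(x)-\lambda\nabla f_\xi(\theta)$~\cite[Proposition~1]{spa}. As
in~\cite{spa}, Sections~\ref{sec:main} and~\ref{sec:lower} study the resulting
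update \eqref{eq:kd} for general losses. Section~\ref{sec:deep} uses
\eqref{eq:exact}.

\subsection{Self-distillation from checkpoints}
Algorithm~\ref{alg} describes the method. Round $m$ runs from $y_m$ to
$y_{m+1}$, and we write $\hat x_m$ for a random draw from its iterates
$\Theta_m$.

\begin{algorithm}[h]
\caption{Checkpoint Distillation via SGD}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} step size $\gamma$, model $x^0$, warm-up length $t_0$,
round lengths $n_0,\dots,n_M$
\STATE run $t_0$ steps of SGD from $x^0$ to obtain $y_0$
\FOR{$m=0,\dots,M$}
\STATE if $m=0$, take $n_0$ steps of SGD from $y_0$
\STATE if $m\ge1$, take $n_m$ steps \eqref{eq:kd} from $y_m$ with $\lambda=1$,
drawing fresh independent $\xi$ and $\theta\sim\Theta_{m-1}$ at each step
\STATE let $y_{m+1}$ be the final point, and let $\Theta_m$ be uniform on the
$n_m$ points from which a step was taken
\ENDFOR
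\end{algorithmic}
\end{algorithm}

With $\lambda=1$ the gradient \eqref{eq:exact} does not involve the true label.
It also does not require storing checkpoints. The inputs and checkpoint indices
of the next round can be drawn in advance, so each checkpoint can label its
inputs while it is the current model.

The \emph{shifted variant} of Algorithm~\ref{alg} adds $(y_m-y_{m-1})/n_{m-1}$,
the average step of the previous round, to every step of round $m\ge1$. We need
it only for PL losses with several minimizers. Reading an average gradient off a
displacement is a device also used in SCAFFOLD~\cite{scaffold}.

\section{Convergence Theory for Self-Distillation}\label{sec:main}

\subsection{Optimization setup and assumptions}
We minimize a non-constant differentiable function $f=\E f_\xi$ with
$\E\nabla f_\xi=\nabla f$. It has a minimizer $x^*$, with $f^*=f(x^*)$ and
$\sigma_*^2=\E\|\nabla f_\xi(x^*)\|^2<\infty$. Each inequality below is
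required for all $x\in\R^d$, with $\mu>0$.

\begin{assumption}[Strong quasi-convexity]\label{a:q}
$\langle\nabla f(x),x-x^*\rangle\ge f(x)-f^*+\frac\mu2\|x-x^*\|^2$.
\end{assumption}
\begin{assumption}[PL condition]\label{a:pl}
$\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$, and $\nabla f$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Expected smoothness]\label{a:es}
$\E\|\nabla f_\xi(x)-\nabla f_\xi(x^*)\|^2\le2\cL(f(x)-f^*)$.
\end{assumption}

We treat the two settings of~\cite{spa} together, using the following notation.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Setting & Assumptions & $V(x)$ & $W(x)$ & $\eta$\\
\midrule
(Q) & \ref{a:q}, \ref{a:es} & $\frac\mu2\|x-x^*\|^2$ & $f(x)-f^*$ & $\gamma$\\[2pt]
(PL) & \ref{a:pl}, \ref{a:es} & $f(x)-f^*$ & $\frac1{2\mu}\|\nabla f(x)\|^2$ & $\gamma L/\mu$\\
\bottomrule
\end{tabular}
\end{center}
In both settings $V\le f-f^*\le W$. The normalized step size is
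$\rho=2\eta\cL$. The theorems of~\cite{spa} assume $\rho\le\frac14$ in (Q) and
$\rho\le\frac12$ in (PL).

\subsection{Convergence Theory and Full Variance Reduction}
The first theorem covers one round with an arbitrary teacher distribution. The
second is our main result.

\begin{theorem}[See Appendix~\ref{app:one}]\label{thm:one}
Assume (Q) or (PL), $\rho<1$ and $\lambda\in[0,1]$. Run \eqref{eq:kd} with
$\theta$ drawn at each step from a finitely supported distribution $\Theta$. Put
\[
\beta=\frac{\lambda^2\|g(\Theta)\|^2}{2\mu},\qquad
s=(1-\lambda)\sigma_*+\lambda\sqrt{2\cL\Delta(\Theta)}.
\]
Then, for all $n\ge1$,
\begin{align}
\E V(x^n)&\le(1-\gamma\mu)^nV(x^0)+\frac{\beta}{1-\rho}+\eta s^2,\label{eq:one-a}\\
\max\Bigl\{\E V(x^n),\ \frac1n\sum_{t<n}\E W(x^t)\Bigr\}
&\le\frac1{1-\rho}\Bigl(\frac{V(x^0)}{\gamma\mu n}+\beta+\eta s^2\Bigr).\label{eq:one-b}
\end{align}
\end{theorem}

For a single teacher, $\|g\|^2\le2\cL\Delta$. The better of $\lambda=0$ and
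$\lambda=1$ in \eqref{eq:one-a} then gives \eqref{eq:old} and its PL analogue.
To account for the warm-up in what follows, define
\[
\bar\sigma^2=\sigma_*^2+(1-\gamma\mu)^{t_0}V(x^0)/\eta.
\]

\begin{theorem}[See Appendix~\ref{app:main}]\label{thm:main}
Assume (Q) or (PL), $\rho\le\frac14$ and
$N\ge2^{10}\eta/(\gamma^2\mu\rho^3)$. Run Algorithm~\ref{alg} with
\[
M=\lceil\log_2(\eta\mu N)\rceil+1,\qquad n_0=N,\qquad
n_m=\lceil\sqrt\rho\,(3/4)^mN\rceil\quad(1\le m\le M).
\]
If $f$ has several minimizers, which is possible only in (PL), use the shifted
variant. Then $T=\sum_{m=0}^Mn_m\le(1+4\sqrt\rho)N$. For an absolute constant
$C$ and all $0\le m\le M$,
\begin{equation}\label{eq:rounds}
\max\{\E V(y_{m+1}),\ \E W(\hat x_m)\}
\le2(2\rho)^m\eta\bar\sigma^2+(1+C\sqrt\rho)\frac{\bar\sigma^2}{2\mu T}.
\end{equation}
After the last round,
\begin{equation}\label{eq:final}
\max\{\E V(y_{M+1}),\ \E W(\hat x_M)\}\le(1+C\sqrt\rho)\frac{\bar\sigma^2}{2\mu T}.
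\end{equation}
\end{theorem}

\begin{proof}[Proof overview]
The argument has three parts.

\emph{Part 1 (Descent inequality).} The mean update direction is
$\nabla f(x)-\lambda g(\Theta)$. The spread enters only through the second
moment of the update, which carries an extra factor $\gamma$. For $\lambda=1$ we
have $\eta s^2=\rho\Delta$, so a round contracts the spread until it reaches the
level set by the bias.

\emph{Part 2 (Conservation of the bias).} Summing the updates of round $m$ gives
the exact identity
\[
g(\Theta_m)=g(\Theta_{m-1})-\bar\zeta_m+\frac{y_m-y_{m+1}}{\gamma n_m},
\]
where $\bar\zeta_m$ is the average gradient noise and $g(\Theta_{-1})=0$. The
gradient is never linearized, so no Hessian is needed. The last term is small
when the minimizer is unique, and the shift cancels it otherwise.

\emph{Part 3 (Cost of the rounds).} Round $0$ contributes about $\sigma_*^2/N$
to the squared bias. In later rounds the noise variance is proportional to the
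spread, which decays faster than the round lengths. These rounds therefore add
only an $\cO(\sqrt\rho)$ fraction to both the error and the running time.
\end{proof}

$\bullet$ {\bf Structure of the rates.} In (Q), the bound \eqref{eq:final} reads
\[
\E\|y_{M+1}-x^*\|^2\le\frac{1+C\sqrt\rho}{T}
\Bigl(\frac{\sigma_*^2}{\mu^2}
+\frac{(1-\gamma\mu)^{t_0}}{2\gamma\mu}\|x^0-x^*\|^2\Bigr).
\]
Unlike \eqref{eq:old}, it tends to zero at a fixed step size. This is what we
mean by \emph{full} variance reduction. At $\gamma=1/(8\cL)$ it applies as soon
as $N$ is a large enough constant multiple of $\cL/\mu$. The choice
$t_0=\lceil\sqrt N\rceil$ gives $\bar\sigma\to\sigma_*$ at negligible cost.

$\bullet$ {\bf Importance of the results.} In (PL), we obtain
$\E\|\nabla f(\hat x_M)\|^2\le(1+C\sqrt\rho)\bar\sigma^2/T$. As
$\epsilon\to0$, excess loss $\epsilon$ is reached in
$(1+C\sqrt\rho+o(1))\,\sigma_*^2/(2\mu\epsilon)$ steps. With an SGD-trained
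teacher, the PL analogue of \eqref{eq:old} needs $\gamma=\cO(\epsilon)$ and
gives $\cO\bigl(\frac{L\sigma_*^2}{\mu^2\epsilon}\log\frac1\epsilon\bigr)$
steps. We remove both the condition number and the logarithm.

$\bullet$ {\bf Efficiency on each instance.} If $\gamma$ decreases slowly with
the horizon, the student attains the Cram\'er--Rao covariance, the classical
benchmark for stochastic optimization~\cite{pj,duchi}.

\begin{corollary}[See Appendix~\ref{app:cor}]\label{cor}
Assume (PL) with a unique minimizer, and let $\Sigma$ be the covariance of
$\nabla f_\xi(x^*)$. In Theorem~\ref{thm:main}, take $\gamma=N^{-1/5}$ and
$t_0=\lceil\sqrt N\rceil$, and let $N\to\infty$. Then
$\sqrt T\,\nabla f(\hat x_M)\Rightarrow\mathcal N(0,\Sigma)$. If $\nabla f$ has
a derivative $H$ at $x^*$, then also
$\sqrt T(\hat x_M-x^*)\Rightarrow\mathcal N(0,H^{-1}\Sigma H^{-1})$.
\end{corollary}

\section{Lower Bounds and the Role of Resampling}\label{sec:lower}

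Both of our lower bounds use the one-dimensional problem
\begin{equation}\label{eq:gauss}
f_\xi(x)=\tfrac\mu2(x-\xi)^2,\qquad
\xi\sim\mathcal N(x^*,\sigma_*^2/\mu^2),\qquad\sigma_*>0.
\end{equation}
It satisfies (Q) and (PL) for all $L,\cL\ge\mu$, and $V=W=f-f^*$. The first
bound is classical. It shows that the term $\sigma_*^2/(2\mu T)$ cannot be
improved.

\begin{prop}[See Appendix~\ref{app:lower}]\label{prop:minimax}
For every $R>0$, any estimator $\hat x$ based on $T$ samples of
\eqref{eq:gauss} satisfies
\[
\sup_{|x^*|\le R}\E[f(\hat x)-f^*]\ge
\frac{\sigma_*^2}{2\mu\,\bigl(T+\pi^2\sigma_*^2/(\mu R)^2\bigr)}.
\]
\end{prop}

Next, consider \emph{frozen} self-distillation, as in~\cite{spa}. All rounds
have length $n$, and round $m\ge1$ keeps one teacher $\hat x_{m-1}$ and a
deterministic weight $\lambda_m$ throughout.

\begin{prop}[See Appendix~\ref{app:lower}]\label{prop:frozen}
In \eqref{eq:gauss}, let $\gamma\mu<1$ and
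$\nu=\gamma\sigma_*^2/(\mu(2-\gamma\mu))$. For any fixed teacher $\theta$ and
any $\lambda\in\R$,
\[
\lim_{t\to\infty}\E(x^t-x^*)^2\ge\tfrac12\min\{\nu,(\theta-x^*)^2\}.
\]
For any weights, frozen self-distillation satisfies
$\lim_{n\to\infty}\E(y_{m+1}-x^*)^2\ge\nu/(m+1)$. The same holds if each teacher
is the last iterate of the previous round.
\end{prop}

The form of \eqref{eq:old} is therefore tight for one frozen teacher. Moreover,
$m$ long rounds with frozen teachers gain at most a factor $m+1$, while the gain
in \eqref{eq:rounds} is exponential in $m$. Given enough rounds, frozen teachers
do still improve on \eqref{eq:old}.

\begin{theorem}[See Appendix~\ref{app:lower}]\label{thm:frozen}
Assume (PL), $\rho\le\frac15$ and $n\ge1/(\gamma\mu\rho)$. Frozen
self-distillation with $\lambda_m=1-5\rho$ satisfies
\[
\E[f(y_{m+1})-f^*]\le2(1-\rho)^m\eta\bar\sigma^2+50\rho\eta\sigma_*^2 .
\]
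\end{theorem}

This reaches an $\cO(\gamma^2)$ neighborhood in
$\cO(\gamma^{-1}\log\gamma^{-1})$ rounds. By Proposition~\ref{prop:frozen}, this
number of long rounds is optimal up to the logarithm. With resampling, one
round suffices.

\section{Convergence for Distillation of Non-linear Networks}\label{sec:deep}

For non-linear logits, \eqref{eq:kd} only approximates distillation. We now use
the exact gradient \eqref{eq:exact}, under a local condition that replaces
Assumptions~\ref{a:q}--\ref{a:es}.

\begin{assumption}\label{a:deep}
There is a non-empty closed set $\cX$ of minimizers of $f$, all with the same
predictions $p_a^*$. Let $r(x)=\mathrm{dist}(x,\cX)$ and
$D(x)=\E_a\mathrm{KL}(p_a^*\,\|\,p_a(x))$. There are $R,G,\mu>0$ such that, on
$\{r<R\}$, every $\psi_a$ is $C^4$ with derivatives of orders one to four
bounded by $G$, and
\[
\min\{f(x)-f^*,\ D(x)\}\ge\tfrac\mu2r(x)^2 .
\]
\end{assumption}

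For a network of any depth with smooth activations and bounded inputs, this
holds at each minimizer whose Hessian and Fisher matrix are positive definite.
The assumption also allows curved manifolds of minimizers, and the model need
not be well specified. If it is, then $D=f-f^*$.

\begin{theorem}[See Appendix~\ref{app:deep}]\label{thm:deep}
Under Assumption~\ref{a:deep}, there are $c,C>0$, depending only on $\mu,G,R$
and $K$, with the following property. Let $\gamma\le c$, $r(x^0)\le c$ and
$N\ge\frac4{\gamma\mu}\log\frac1\gamma$. Run Algorithm~\ref{alg} with the exact
gradient \eqref{eq:exact}, $M=1$ and $t_0=n_0=n_1=N$. Then there is an event
$\cE$ of probability at least $1-CNe^{-c/\gamma}$ such that
\[
\E\bigl[(f(y_2)-f^*)\one_\cE\bigr]\le C\Bigl(\gamma^2+\frac1N\Bigr).
\]
\end{theorem}

The event $\cE$ is that training stays near $\cX$. Thus one round of
distillation, which uses no further labels, turns the $\cO(\gamma)$ neighborhood
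of SGD into $\cO(\gamma^2)$. The choice $\gamma=N^{-1/2}$ gives the rate
$\cO(1/N)$.

\section{Discussion and Future Work}

The variance reduction found in~\cite{spa} is partial because, for a single
teacher, a small bias requires a small error. A distribution of checkpoints can
have a much smaller bias than its error suggests, and distillation preserves
this property. Two questions remain open. One is whether the shift is necessary
for PL losses with several minimizers. The other is whether a few further rounds
can remove the $\gamma^2$ term in Theorem~\ref{thm:deep}.

\appendix
\part*{Appendix}

\section{Basic Facts and Inequalities}

Write $\delta(x)=f(x)-f^*$ and $u_\xi(x)=\nabla f_\xi(x)-\nabla f_\xi(x^*)$. The
following facts are standard; see, e.g.,~\cite{karimi}.

$\bullet$ In (Q), maximizing
$\langle\nabla f(x),w\rangle-\frac\mu2\|w\|^2$ over $w$ gives the PL inequality.
Also, $\varphi(t)=\delta(x^*+t(x-x^*))$ satisfies
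$(\varphi(t)/t)'\ge\frac\mu2\|x-x^*\|^2$ for $t>0$. Since $\varphi\ge0$, it
follows that $\delta(x)\ge\frac\mu2\|x-x^*\|^2$. Hence $V\le\delta\le W$ in both
settings.

$\bullet$ By Jensen's inequality, $2\mu\delta\le\|\nabla f\|^2\le2\cL\delta$, so
$\mu\le\cL$. In (PL) we also have $\|\nabla f\|^2\le2L\delta$, so $\mu\le L$.
Therefore $\gamma\le\eta$ and $\gamma\mu\le\rho/2$. In (PL),
$\gamma L=\eta\mu\le\rho/2$.

$\bullet$ If the minimizer is unique, then
\begin{equation}\label{eq:qg}
\|x-x^*\|^2\le2V(x)/\mu .
\end{equation}
In (Q) this is the definition of $V$. In (PL), the gradient flow from $x$
satisfies $\frac{d}{dt}\sqrt\delta\le-\sqrt{\mu/2}\,\|\nabla f\|$ while
$\delta>0$. It therefore has length at most $\sqrt{2\delta(x)/\mu}$ and
converges to a critical point, which must be $x^*$.

$\bullet$ For $u\in(0,1]$ and $n\ge1$, we have $(1-u)^n\le1/(un)$.

\section{Proofs for Section~\ref{sec:main}}

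\subsection{Key lemma}
The lemma refines the descent inequalities for biased SGD
in~\cite{ajalloeian,spa}. The vector $z$ accounts for the shifted variant.

\begin{lemma}\label{lem:key}
In the setting of Theorem~\ref{thm:one}, fix $x,z\in\R^d$, with $z=0$ in (Q).
Let $x_+=x-\gamma(\nabla f_\xi(x)-\lambda\nabla f_\xi(\theta)+z)$,
$h=\lambda g(\Theta)-z$ and $\beta=\|h\|^2/(2\mu)$. Then
\begin{equation}\label{eq:key-b}
\E V(x_+)\le V(x)-\gamma\mu\bigl[(1-\rho)W(x)-\beta-\eta s^2\bigr].
\end{equation}
If $z=0$, then also
\begin{equation}\label{eq:key-a}
\E V(x_+)\le(1-\gamma\mu)V(x)+\gamma\mu\bigl[\beta/(1-\rho)+\eta s^2\bigr].
\end{equation}
\end{lemma}

\begin{proof}
Let $v=\nabla f_\xi(x)-\lambda\nabla f_\xi(\theta)
=u_\xi(x)+[(1-\lambda)\nabla f_\xi(x^*)-\lambda u_\xi(\theta)]$. By
Assumption~\ref{a:es} and Minkowski's inequality, the bracket has second moment
at most $s^2$. Thus
\begin{equation}\label{eq:second}
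\E\|v\|^2\le4\cL\delta(x)+2s^2 .
\end{equation}
Suppose first that $z=0$. In (Q), expand $\|x_+-x^*\|^2$ and use
Assumption~\ref{a:q} and $\langle h,x-x^*\rangle\le2\sqrt{\beta V}$. This gives
\[
\E V(x_+)\le V-\gamma\mu\bigl[V+\delta-2\sqrt{\beta V}-\rho\delta-\eta s^2\bigr].
\]
In (PL), $L$-smoothness and $\langle h,\nabla f(x)\rangle\le2\mu\sqrt{\beta W}$
give
\[
\E V(x_+)\le V-\gamma\mu\bigl[2W-2\sqrt{\beta W}-\rho\delta-\eta s^2\bigr].
\]
Set $U=V$ in (Q) and $U=W$ in (PL), so that $V\le U\le W$. Both brackets are at
least $U+(1-\rho)W-2\sqrt{\beta U}-\eta s^2$. The inequality
$U-2\sqrt{\beta U}\ge-\beta$ gives \eqref{eq:key-b}. The inequalities $U\ge V$
and $(1-\rho)W-2\sqrt{\beta U}\ge-\beta/(1-\rho)$ give \eqref{eq:key-a}.

Now let $z$ be arbitrary in (PL). The direction $v+z$ has mean
$w=\nabla f(x)-h$, and its variance is bounded by \eqref{eq:second}. Since
$\gamma L\le1$, smoothness gives
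\[
\E\delta(x_+)\le\delta-\gamma\langle\nabla f(x),w\rangle+\tfrac\gamma2\|w\|^2
+L\gamma^2(2\cL\delta+s^2)
=\delta-\gamma\mu\bigl[W-\beta-\rho\delta-\eta s^2\bigr].
\]
Together with $\delta\le W$, this proves \eqref{eq:key-b}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}\label{app:one}
Iterating \eqref{eq:key-a} gives \eqref{eq:one-a}. Summing \eqref{eq:key-b} over
$t<n$ bounds the average of $\E W(x^t)$ as in \eqref{eq:one-b}. Using $W\ge V$
in \eqref{eq:key-b} and iterating gives
\[
\E V(x^n)\le\bigl(1-(1-\rho)\gamma\mu\bigr)^nV(x^0)+\frac{\beta+\eta s^2}{1-\rho},
\]
and $(1-u)^n\le1/(un)$ completes \eqref{eq:one-b}. The proof of
\eqref{eq:one-b} used only \eqref{eq:key-b}. In (PL) it therefore also holds
with a constant shift $z$, with $\beta$ as in Lemma~\ref{lem:key}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
For a random vector $X$, define the norm $|X|=(\E\|X\|^2/(2\mu))^{1/2}$. Put
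\[
P=\eta\mu N\ge1,\qquad S=\frac{\bar\sigma^2}{2\mu N},\qquad
\alpha_m=\frac{\rho\,(4/3)^m}{32\sqrt P},
\]
so that $\eta\bar\sigma^2=2PS$. Let $e_m$ be the left side of
\eqref{eq:rounds}, and let $e_{-1}=\E V(y_0)$.

\emph{Step 1 (Round lengths).} The condition on $N$ is equivalent to
$\sqrt\rho\,\gamma\mu N\ge32\sqrt P/\rho$. Also
$(4/3)^M\le2^{M/2}\le2\sqrt P$. Hence, for $0\le m\le M$,
\begin{equation}\label{eq:alpha}
\frac1{\gamma\mu n_m}\le\frac{(4/3)^m}{\sqrt\rho\,\gamma\mu N}\le\alpha_m,
\qquad\sum_{m=0}^M\alpha_m\le4\alpha_M\le\frac\rho4 .
\end{equation}
In particular $\sqrt\rho(3/4)^mN\ge16$, so rounding up multiplies a length by at
most $17/16$. It follows that $T\le(1+4\sqrt\rho)N$.

\emph{Step 2 (The bias identity).} Let $\chi=1$ for the plain algorithm and
$\chi=0$ for the shifted variant. Define
\[
z_m=\frac{y_m-y_{m+1}}{\gamma n_m},\qquad
h_m=g(\Theta_m)-(1-\chi)z_m,\qquad h_{-1}=0 .
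\]
Every step of round $m$ has the form
$x^{t+1}=x^t-\gamma(\nabla f(x^t)-h_{m-1}+\zeta_t)$, where $\zeta_t$ has mean
zero given the past. Let $\bar\zeta_m$ be the average of $\zeta_t$ over the
round. Averaging the steps gives $z_m=g(\Theta_m)-h_{m-1}+\bar\zeta_m$, and
therefore
\begin{equation}\label{eq:identity}
h_m=\sum_{j=0}^m(\chi z_j-\bar\zeta_j).
\end{equation}

\emph{Step 3 (Estimates for one round).} Theorem~\ref{thm:one} with $\lambda=0$
gives $e_{-1}\le2PS$ and $e_0\le\frac{1+\alpha_0}{1-\rho}\,2PS\le4PS$. For
$m\ge1$, apply \eqref{eq:one-b} conditionally on the earlier rounds. There
$\beta=\|h_{m-1}\|^2/(2\mu)$ and $\eta s^2=\rho\Delta(\Theta_{m-1})$, and we
have $\E\Delta(\Theta_{m-1})\le e_{m-1}$. Thus
\begin{equation}\label{eq:e-rec}
e_m\le\frac{|h_{m-1}|^2+(\rho+\alpha_m)e_{m-1}}{1-\rho}
\le\frac{|h_{m-1}|^2}{1-\rho}+2\rho\,e_{m-1}.
\end{equation}
Let $Z$ be the average of $\nabla f_{\xi_t}(x^*)$ over round $0$, so that
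$|Z|^2=\sigma_*^2/(2\mu N)\le S$. In round $0$, the vector
$\zeta_t-\nabla f_{\xi_t}(x^*)$ is $u_{\xi_t}(x^t)$ minus its conditional mean.
In later rounds, $\zeta_t$ is $u_{\xi_t}(x^t)-u_{\xi_t}(\theta_t)$ minus its
conditional mean. Martingale differences are orthogonal, so
Assumption~\ref{a:es} gives
\begin{equation}\label{eq:noise}
|\bar\zeta_0-Z|^2\le\frac{\cL e_0}{\mu N}\le2\rho S,\qquad
|\bar\zeta_m|^2\le\frac{2\cL}{\mu n_m}(e_m+e_{m-1})\quad(m\ge1).
\end{equation}
If $\chi=1$, the minimizer is unique. By \eqref{eq:qg} and \eqref{eq:alpha},
\begin{equation}\label{eq:disp}
\chi|z_m|\le\alpha_m\bigl(\sqrt{e_{m-1}}+\sqrt{e_m}\bigr).
\end{equation}
By induction on $m$, \eqref{eq:identity}--\eqref{eq:disp} show that all $e_m$
and $|h_m|$ are finite.

\emph{Step 4 (Closing the recursion).} Let $B=\max_{0\le m\le M}|h_m|^2$.
Iterating \eqref{eq:e-rec} gives
\begin{equation}\label{eq:e-bound}
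e_m\le\frac{B}{(1-\rho)(1-2\rho)}+4(2\rho)^mPS\le\frac83B+4\cdot2^{-m}PS .
\end{equation}
The last bound also holds for $m=-1$. Insert it into \eqref{eq:noise}, and use
$2\cL/(\mu n_m)\le\rho\alpha_m$ and
$2\cL P/(\mu n_m)=\rho N/n_m\le\sqrt\rho(4/3)^m$. We get
\begin{equation}\label{eq:sum-noise}
\sum_{m=1}^M|\bar\zeta_m|^2\le\frac{16}3\rho B\sum_{m=1}^M\alpha_m
+12\sqrt\rho\,S\sum_{m\ge1}\Bigl(\frac23\Bigr)^m
\le\frac43\rho^2B+24\sqrt\rho\,S .
\end{equation}
Similarly, \eqref{eq:disp} and $\sum_{m\ge0}(2\sqrt2/3)^m<18$ give
\begin{equation}\label{eq:sum-disp}
\sum_{m=0}^M\chi|z_m|
\le\sum_{m=0}^M2\alpha_m\Bigl(\sqrt{8B/3}+\sqrt{8\cdot2^{-m}PS}\Bigr)
\le\rho\sqrt{2B/3}+4\rho\sqrt S .
\end{equation}
The vectors $\bar\zeta_0,\dots,\bar\zeta_M$ are orthogonal in mean square, and
$|\bar\zeta_0|^2\le(1+\sqrt{2\rho})^2S\le(1+4\sqrt\rho)S$. Since
$\sqrt{4/3}+\sqrt{2/3}<2$, the identity \eqref{eq:identity} yields
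\[
\sqrt B\le\Bigl(\sqrt{1+28\sqrt\rho}+4\rho\Bigr)\sqrt S+2\rho\sqrt B .
\]
Solving for $B$ and returning to \eqref{eq:e-bound}, we obtain
\[
e_m\le\frac{\bigl(\sqrt{1+28\sqrt\rho}+4\rho\bigr)^2}{(1-\rho)(1-2\rho)^3}\,S
+2(2\rho)^m\eta\bar\sigma^2 .
\]
For $\rho\le\frac14$, the fraction is $1+\cO(\sqrt\rho)$ with an absolute
constant, and $S\le(1+4\sqrt\rho)\bar\sigma^2/(2\mu T)$. This proves
\eqref{eq:rounds}. Finally, $(2\rho)^{M-1}\le1/P$, so at $m=M$ the last term is
at most $8\rho S$. This proves \eqref{eq:final}.\qed

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}
The condition on $N$ has the form $N\ge\mathrm{const}\cdot\gamma^{-4}$, so it
holds for large $N$. Moreover $\rho\to0$, $\bar\sigma\to\sigma_*$ and $T/N\to1$.
By \eqref{eq:identity}, \eqref{eq:noise}, \eqref{eq:sum-noise} and
\eqref{eq:sum-disp}, we have $|h_M+Z|=o(N^{-1/2})$. Given the trajectory,
$h_M=g(\Theta_M)$ is the mean of $\nabla f(\hat x_M)$. By \eqref{eq:final},
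\[
|\nabla f(\hat x_M)-h_M|^2=\E W(\hat x_M)-|h_M|^2=o(1/N).
\]
Thus $\sqrt N(\nabla f(\hat x_M)+Z)\to0$ in mean square, and the central limit
theorem for $Z$ gives the first claim. By \eqref{eq:qg},
$\|\nabla f(x)\|\ge\mu\|x-x^*\|$. Hence $H$ is invertible and
$\hat x_M-x^*=\cO_P(N^{-1/2})$. It follows that
$\nabla f(\hat x_M)=H(\hat x_M-x^*)+o_P(N^{-1/2})$, which gives the second
claim.\qed

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:minimax}}
Give $x^*$ the prior density $R^{-1}\cos^2(\pi x/(2R))$ on $[-R,R]$. Its Fisher
information is $I_0=\pi^2/R^2$, and each sample has information
$I=\mu^2/\sigma_*^2$. For a smooth prior vanishing at the endpoints, the van
Trees inequality~\cite{gill} states that every estimator has Bayes mean squared
error at least $1/(TI+I_0)$. Multiplying by $\mu/2$ gives the claim.\qed

\subsection{Proof of Proposition~\ref{prop:frozen}}
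Translate so that $x^*=0$, and let $q=1-\gamma\mu$. With a frozen teacher,
\[
x^t=q^tx^0+(1-q^t)\lambda\theta+(1-\lambda)\gamma\mu\sum_{j<t}q^{t-1-j}\xi_j .
\]
The sum is centered and independent of $(x^0,\theta)$. Hence
$\E(x^t)^2\to\lambda^2\E\theta^2+(1-\lambda)^2\nu$, uniformly over
$(x^0,\theta)$ with bounded second moments. For $u\ge0$,
\[
\min_\lambda\bigl[\lambda^2u+(1-\lambda)^2\nu\bigr]
=\frac{u\nu}{u+\nu}\ge\frac12\min\{u,\nu\},
\]
which proves the first claim. By induction on $m$, both $\E y_{m+1}^2$ and
$\E\hat x_m^2$ tend to $u_m$ as $n\to\infty$, where $u_0=\nu$ and
$u_m=\lambda_m^2u_{m-1}+(1-\lambda_m)^2\nu$. The display gives
$1/u_m\le1/u_{m-1}+1/\nu$, so $u_m\ge\nu/(m+1)$.\qed

\subsection{Proof of Theorem~\ref{thm:frozen}}
Let $e_m=\max\{\E V(y_{m+1}),\E W(\hat x_m)\}$. Theorem~\ref{thm:one} gives
$e_0\le\frac{1+\rho}{1-\rho}\eta\bar\sigma^2\le2\eta\bar\sigma^2$. For the
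single teacher $\theta=\hat x_{m-1}$, we have
$\beta=\lambda^2W(\theta)\le(1-5\rho)W(\theta)$ and
$\eta s^2\le50\rho^2\eta\sigma_*^2+2\rho W(\theta)$. By \eqref{eq:one-b} and
$1/(\gamma\mu n)\le\rho$,
\[
(1-\rho)e_m\le(1-2\rho)e_{m-1}+50\rho^2\eta\sigma_*^2 .
\]
This recursion has fixed point $50\rho\eta\sigma_*^2$ and contraction factor at
most $1-\rho$.\qed

\section{Proofs for Section~\ref{sec:deep}}\label{app:deep}

In this section, $c$, $C$ and the constants in $\cO(\cdot)$ depend only on
$\mu,G,R,K$, and $\gamma$ is small in terms of these. The derivatives of
log-sum-exp are bounded. Hence $f$, $D$ and $p_a$ have bounded derivatives of
orders one to four on $\{r<R\}$, and every step taken there has length
$\cO(\gamma)$. For $x$ in this set, let $y$ be a nearest point of $\cX$ and let
$v=x-y$. The segment $[y,x]$ stays in the set. Therefore $\nabla f(x)$ and
$p_a(x)-p_a^*$ are $\cO(r(x))$, and $\delta(x)=\cO(r(x)^2)$.

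\subsection{Three Lemmas}
The first lemma collects known consequences of quadratic growth;
compare~\cite{rebjock}.

\begin{lemma}\label{lem:geom}
(i) There is $R_2\in(0,R/2]$ such that
$\langle\nabla F(x),v\rangle\ge\frac\mu2r(x)^2$ for $F\in\{\delta,D\}$ whenever
$r(x)\le R_2$. (ii) The non-zero eigenvalues of $H=\nabla^2f(y)$ are at least
$\mu$, and $v$ is orthogonal to $\ker H$.
\end{lemma}

\begin{proof}
(i) Both $F$ and $\nabla F$ vanish at $y$. Taylor's formula gives
$\langle\nabla F(x),v\rangle=2F(x)+\cO(r^3)\ge\mu r^2-Cr^3$.

(ii) We have $H\succeq0$. Let $u$ be a unit eigenvector with eigenvalue
$\ell>0$, and let $y'\in\cX$ be nearest to $y+tu$ for small $t>0$. Then
$\|y'-y\|\le2t$ and $0=\nabla f(y')=H(y'-y)+\cO(t^2)$. Hence
\[
r(y+tu)\ge\langle u,y+tu-y'\rangle=t-\cO(t^2/\ell).
\]
Since $\delta(y+tu)=\ell t^2/2+\cO(t^3)$, quadratic growth gives $\ell\ge\mu$ as
$t\to0$. If instead $Hu=0$, then $\delta(y+tu)=\cO(|t|^3)$, so
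$r(y+tu)=\cO(|t|^{3/2})$. Thus $\|v\|=r(x)\le\|v-tu\|+\cO(|t|^{3/2})$ for both
signs of $t$, which forces $\langle u,v\rangle=0$.
\end{proof}

The second lemma replaces the bias identity. It gives an approximate solution of
a Poisson equation, a standard tool in stochastic approximation~\cite{bmp}.

\begin{lemma}\label{lem:poisson}
There are $C^2$ maps $\Phi_a:\{r<R\}\to\R^K$, with first and second derivatives
bounded by $C$, such that $\Phi_a(x)=\cO(r(x))$ and
\[
\Phi_a'(x)\nabla f(x)=p_a(x)-p_a^*+\cO(r(x)^2).
\]
\end{lemma}

\begin{proof}
Let $\Lambda\ge\mu$ bound $\|\nabla^2f\|$. Choose a smooth compactly supported
$q:\R\to\R$ with $q(\ell)=\ell^{-2}$ on $[\mu,\Lambda]$. For symmetric matrices
$A$, Fourier inversion gives $q(A)=\int\hat q(t)e^{itA}\,dt$. By Duhamel's
formula, the $k$-th derivative of $A\mapsto e^{itA}$ has norm at most $|t|^k$.
So $A\mapsto q(A)$ is smooth with bounded derivatives. Define
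\[
U_a(x)=p_a'(x)\,q(\nabla^2f(x)),\qquad\Phi_a(x)=U_a(x)\nabla f(x).
\]
The bounds on $\Phi_a$ and its derivatives follow from the product rule. By
Lemma~\ref{lem:geom}(ii), $q(H)H^2v=v$. Since $\nabla f(x)=Hv+\cO(r^2)$,
\begin{align*}
\Phi_a'(x)\nabla f(x)&=U_a(x)\nabla^2f(x)\nabla f(x)+\cO(r^2)\\
&=p_a'(y)\,q(H)H^2v+\cO(r^2)=p_a(x)-p_a^*+\cO(r^2).\qedhere
\end{align*}
\end{proof}

The third lemma is a drift bound in the style of Hajek~\cite{hajek}. We write
$\E_t$ for the expectation given the past.

\begin{lemma}\label{lem:exit}
Let $A,A',\varrho>0$, and let $r_t\ge0$ be adapted with $r_0\le\varrho/2$.
Suppose that $|r_{t+1}^2-r_t^2|\le A\gamma$ when $r_t\le\varrho$, and that
$\E_tr_{t+1}^2\le r_t^2-A'\gamma$ when $\varrho/2<r_t\le\varrho$. Then, with
$\kappa=2A'/A^2$,
\[
\Pr\Bigl(\max_{t\le n}r_t>\varrho\Bigr)
\le(n+1)\exp\Bigl(\kappa A-\frac{3\kappa\varrho^2}{4\gamma}\Bigr).
\]
\end{lemma}

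\begin{proof}
Let $Y_t=\exp(\kappa r_t^2/\gamma)$ and
$Y=\exp(\kappa A+\kappa\varrho^2/(4\gamma))$. If $r_t\le\varrho/2$, then
$Y_{t+1}\le Y$. If $\varrho/2<r_t\le\varrho$, Hoeffding's lemma gives
$\E_tY_{t+1}\le Y_t\exp(-\kappa A'+\kappa^2A^2/2)=Y_t$. Stop the process when
$r_t$ first exceeds $\varrho$. Its mean at time $n$ is then at most $(n+1)Y$,
and Markov's inequality gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:deep}}
Number the iterates $x^0,\dots,x^{3N}$ and put $r_t=r(x^t)$. The teachers are
$x^N,\dots,x^{2N-1}$. Define
\[
\bar p_a=\frac1N\sum_{t=N}^{2N-1}p_a(x^t),\qquad
\varepsilon^2=\E_a\|\bar p_a-p_a^*\|^2,\qquad
\tau^2=\frac1N\sum_{t=N}^{2N-1}r_t^2 .
\]

\emph{Step 1 (Descent).} We have $r_{t+1}\le\|x^{t+1}-y\|$, where $y\in\cX$ is
nearest to $x^t$. For an SGD step with $r_t\le R_2$, Lemma~\ref{lem:geom}(i)
gives
\begin{equation}\label{eq:deep-sgd}
\E_tr_{t+1}^2\le(1-\gamma\mu)r_t^2+C\gamma^2 .
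\end{equation}
Suppose that all teachers lie in $\{r\le R_2\}$, so that
$\varepsilon^2\le C\tau^2$. The distillation direction
$J_a(x)(p_a(x)-p_a(\theta))$ has mean
$\nabla D(x)-\E_aJ_a(x)(\bar p_a-p_a^*)$ and second moment at most
$C(r(x)^2+\tau^2)$. For a distillation step with $r_t\le R_2$, we therefore have
\begin{align}
\E_tr_{t+1}^2&\le(1-\gamma\mu)r_t^2+2\gamma G\varepsilon r_t
+C\gamma^2(r_t^2+\tau^2)\notag\\
&\le(1-\gamma\mu/2)r_t^2+C_1\gamma(\varepsilon^2+\gamma\tau^2).\label{eq:deep-kd}
\end{align}

\emph{Step 2 (Staying near $\cX$).} Choose $R_1\le R_2/2$ so small that
$\tau\le R_1$ and $\gamma\le1$ imply
$C_1(\varepsilon^2+\gamma\tau^2)\le\mu R_2^2/16$. Require $r_0\le R_1/2$. Let
$\cE_1$ be the event that $r_t\le R_1$ for all $t\le2N$. Let $\cE\subseteq\cE_1$
be the event that, in addition, $r_t\le R_2$ for all $t\le3N$.

By \eqref{eq:deep-sgd}, Lemma~\ref{lem:exit} applies to the SGD phase with
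$\varrho=R_1$ and $A'=\mu R_1^2/8$. Given any SGD trajectory in $\cE_1$, by
\eqref{eq:deep-kd} it applies to the student with $\varrho=R_2$ and
$A'=\mu R_2^2/16$. Hence $\Pr(\cE)\ge1-CNe^{-c/\gamma}$.

\emph{Step 3 (Spread of the teachers).} For $t\le2N$, let $I_t$ be the indicator
of $\max_{j\le t}r_j\le R_1$. When $I_t=1$, we have
$|r_{t+1}^2-r_t^2|\le C\gamma(r_t+\gamma)$. For SGD steps,
\eqref{eq:deep-sgd} then gives
\[
\E_tr_{t+1}^4\le(1-2\gamma\mu)r_t^4+C\gamma^2r_t^2+C\gamma^4
\le(1-\gamma\mu)r_t^4+C\gamma^3 .
\]
Since $I_{t+1}\le I_t$ and $(1-\gamma\mu/2)^N\le\gamma^2$, it follows that
$\E[r_t^4I_t]\le C\gamma^2$ for $N\le t\le2N$. By Jensen's inequality,
$\E[r_t^2I_t]\le C\gamma$ for these $t$, and
\[
\E[\tau^4\one_{\cE_1}]\le C\gamma^2,\qquad\E[\tau^2\one_{\cE_1}]\le C\gamma .
\]

\emph{Step 4 (Bias of the teachers).} Let
$\zeta_t=\nabla f_{\xi_t}(x^t)-\nabla f(x^t)$ and fix an input $a$. On $\cE_1$,
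Taylor's formula and Lemma~\ref{lem:poisson} give
\[
\Phi_a(x^{t+1})-\Phi_a(x^t)=-\gamma(p_a(x^t)-p_a^*)-\gamma\Phi_a'(x^t)\zeta_t
+\cO(\gamma r_t^2+\gamma^2).
\]
Summing over $N\le t<2N$, we find that on $\cE_1$
\[
\bar p_a-p_a^*=\frac{\Phi_a(x^N)-\Phi_a(x^{2N})}{\gamma N}
-\frac1N\sum_{t=N}^{2N-1}I_t\Phi_a'(x^t)\zeta_t+\cO(\tau^2+\gamma).
\]
The middle term is an average of bounded martingale differences, so its second
moment is $\cO(1/N)$. For the other terms we use Step~3 and $\Phi_a=\cO(r)$. All
bounds are uniform in $a$. Since $\gamma N\ge c$,
\[
\E[\varepsilon^2\one_{\cE_1}]\le C\Bigl(\frac1{\gamma N^2}+\frac1N+\gamma^2\Bigr)
\le C\Bigl(\frac1N+\gamma^2\Bigr).
\]

\emph{Step 5 (The student).} Multiply \eqref{eq:deep-kd} by the indicator that
$\cE_1$ holds and the student has not left $\{r\le R_2\}$ up to time $t$.
Iterating over the $N$ steps gives
\[
\E[r_{3N}^2\one_\cE]\le(1-\gamma\mu/2)^NR_1^2
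+\frac{2C_1}\mu\,\E\bigl[(\varepsilon^2+\gamma\tau^2)\one_{\cE_1}\bigr]
\le C\Bigl(\gamma^2+\frac1N\Bigr).
\]
On $\cE$ we have $f(y_2)-f^*\le Cr_{3N}^2$, which proves the theorem.\qed

\section{Limitations}
\begin{itemize}
\item Theorem~\ref{thm:main} concerns the update \eqref{eq:kd}, which in general
equals distillation only for linear logits. For non-linear networks,
Theorem~\ref{thm:deep} is local, needs smooth activations, and leaves a
$\gamma^2$ term.
\item The schedule depends on the horizon and on the problem constants, and the
numerical constants are not optimized. In (PL), the smallest admissible $N$ is
of order $L^2\cL/\mu^3$.
\item The method stores one teacher output for each step of the next round,
which is more memory than SVRG or ROOT-SGD need. We report no experiments.
\end{itemize}

\end{document}
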